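# When Does the Tikhonov Regularization Stabilize a Nonmonotone Variational Inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Tikhonov regularization of a coercive nonmonotone variational inequality in $\mathbb R^n$ has a solution that is stable under small perturbations of the mapping. The mapping is the sum of a continuous part and a set-valued monotone part, and the regularizing term is $\varepsilon(x-u)$. If $n\le2$, a stable solution exists for all but countably many $\varepsilon>0$ and generic $u$ near the origin. If $n\ge3$, there is a threshold at the Hölder exponent $1-1/n$. Above it, a stable solution exists for every $\varepsilon>0$ and almost every $u$ near the origin. For each exponent below it, we construct a problem that has no stable solution for any $\varepsilon$ and $u$, nor after adding any other locally Lipschitz regularizer. The endpoint exponent is not settled.

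## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:K\to2^{\mathbb R^n}$. The generalized variational inequality $\mathrm{GVIP}(F,K)$ asks for $x\in K$ and $x^*\in F(x)$ with
$$\langle x^*,y-x\rangle\ge0,\qquad\forall y\in K.\tag{1.1}$$
Its Tikhonov regularization with parameter $\varepsilon$ and anchor $u\in\mathbb R^n$ is
$$\mathrm{GVIP}\big(F+\varepsilon(I-u),K\big),\qquad (I-u)(x):=x-u.\tag{1.2}$$

The purpose of the method is to replace an ill-posed problem by stable ones. This is achieved for monotone mappings [2, 3] and for $P_0$-functions on boxes [4, 5], where (1.2) has a unique solution. For wider classes, the literature studies solvability, boundedness and the limit $\varepsilon\to0$; see [6–9]. Writing $K_r:=\{x\in K:\|x\|\le r\}$, He [1] used the coercivity condition

**(A)** for some $r>0$, each $x\in K\setminus K_r$ admits $y\in K$ with $\|y\|<\|x\|$ and $\inf_{x^*\in F(x)}\langle x^*,x-y\rangle\ge0$,

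and obtained the following result without any monotonicity.

**Theorem 1.1** (see [1]). *Let $F$ be upper semicontinuous with nonempty compact convex values and satisfy (A). For $u=0$ and $\varepsilon>0$, problem (1.2) is solvable, its solutions are uniformly bounded, and their cluster points as $\varepsilon\to0$ solve (1.1).*

This leaves open whether (1.2) is any better posed than (1.1). We make the modest demand that at least one solution survive small errors in the data.

**Definition 1.2.** A solution $x$ of $\mathrm{GVIP}(F,K)$ is *stable* if for each neighborhood $U$ of $x$ there is $\delta>0$ such that $\mathrm{GVIP}(F+g,K)$ has a solution in $U$ whenever $g:K\to\mathbb R^n$ is continuous and $\sup\|g\|<\delta$.

This is Fort's notion of an essential solution [10]. With the anchor fixed, stability can fail even for linear $F$ (Remark 3.4), so we let the anchor vary. Our positive result concerns the class of mappings in [1, Proposition 3.2(iii)].

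**Theorem 1.3.** *Let $F=f+T$ satisfy (A), where $f:K\to\mathbb R^n$ is continuous and $T$ is monotone and upper hemicontinuous with nonempty compact convex values. There are open neighborhoods $U_\varepsilon$ of $0$, equal to $\mathbb R^n$ if $K$ is bounded, with the following properties.*

(i) *If $f$ is $\alpha$-Hölder on bounded sets for some $\alpha>1-1/n$, then for every $\varepsilon>0$, problem (1.2) has a stable solution for all $u\in U_\varepsilon$ outside a meager set of measure zero.*

(ii) *If $n\le2$, then for all but countably many $\varepsilon>0$, problem (1.2) has a stable solution for all $u\in U_\varepsilon$ outside a meager set.*

Our main result shows that from dimension three on, the method can fail completely as soon as the exponent drops below the bound in (i).

**Theorem 1.4.** *Let $n\ge3$, $0<\alpha<1-1/n$ and $0\in\operatorname{int}K$. There is a single-valued mapping $F$, which is $\alpha$-Hölder on bounded sets and satisfies (A), such that for every $\varepsilon\ge0$ and every $u\in K$, problem (1.2) is solvable but has no stable solution. If $K=\mathbb R^n$, then $\mathrm{GVIP}(F+R,K)$ has no stable solution for any locally Lipschitz $R:\mathbb R^n\to\mathbb R^n$.*

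The regularizer $R$ may be chosen with full knowledge of $F$. We also show that the exceptional parameters in Theorem 1.3(ii) can occur when $n=2$ and $\alpha<1/2$. Thus the exponent in (i) cannot be lowered in any dimension $n\ge2$.

The closest earlier work is as follows. Fort [10] proved that all fixed points of a generic continuous mapping are essential, and Kinoshita [11] and O'Neill [12] studied essential sets of fixed points. Tikhonov terms form only an $(n+1)$-dimensional family, about which genericity among all mappings says nothing. For smooth or semialgebraic data, the benefit of a generic anchor or linear perturbation follows from Sard-type theorems [13, 14]. Theorem 1.3(i) is a short argument of this kind, and its exponent is familiar from degree theory for Hölder mappings [15]. The new work lies in Theorems 1.3(ii) and 1.4.

Continuous mappings whose fibers are all nondegenerate continua are known in geometric topology [16, 17]. Such a construction treats one mapping, whereas Theorem 1.4 treats all its Lipschitz perturbations at once, with the sharp range of exponents. We borrow the self-similar use of Cantor sets from Kaufman [18]. Alberti, Bianchini and Crippa [19] showed that typical level sets of a Lipschitz mapping $\mathbb R^n\to\mathbb R^{n-1}$ can branch when $n\ge3$, while Moore's triod theorem [20] forbids this in the plane. The same distinction underlies our results.

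## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm and $\deg$ for the Brouwer degree. A set-valued mapping is upper hemicontinuous if it is upper semicontinuous along line segments.

A *stable zero* of a continuous $H:\mathbb R^n\to\mathbb R^n$ is a stable solution of $\mathrm{GVIP}(H,\mathbb R^n)$. This property depends only on $H$ near the point. It holds at $z$ if every neighborhood of $z$ contains a bounded open set $O$ with $\deg(H,O,0)\ne0$. For the converse direction we use a standard form of Hopf's theorem; compare [12, 23].

**Lemma 2.1.** *Let $n\ge2$, let $W\subset\mathbb R^n$ be bounded, open and connected, and let $O\subset W$ be open and nonempty. Let $H:\overline W\to\mathbb R^n$ be continuous and nonzero on $\partial W$. Then $H$ can be changed inside $W$, without increasing its supremum in a given norm, so that all its zeros lie in $O$. If $\deg(H,W,0)=0$, all zeros can be removed.*

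*Proof.* Perturb $H$ on a compact subset of $W$ so that it has finitely many zeros. Move them into a ball $B$ with $\overline B\subset O$ by a compactly supported diffeomorphism of $W$. If the degree is zero, the restriction to $\partial B$ extends to a mapping $\overline B\to\mathbb R^n\setminus\{0\}$. Finally, truncate the values radially. ∎

A *triod* is a homeomorphic copy of the letter Y. We use three classical facts [20–22].

- **(P1)** A family of pairwise disjoint triods in the plane is countable.
- **(P2)** A locally connected metric continuum containing no triod is a point, an arc or a simple closed curve.
- **(P3)** If a finite union of pairwise disjoint compact plane sets separates a point from infinity, then one of the sets does.

Next we turn (1.2) into an equation, in the manner of Robinson's normal map [24]. Assume the hypotheses of Theorem 1.3. Enlarge $r$ so that $K_r\neq\emptyset$, and so that $K_r=K$ if $K$ is bounded. Put $D:=K_{r+2}$.

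By [1, Proposition 3.2(iii)], the sum of $T$ and a continuous mapping has a solvable variational inequality on every nonempty compact convex subset of $K$. Let $Jz$ solve $\mathrm{GVIP}(T+I-z,D)$. Monotonicity shows that $Jz$ is unique and that
$$\|Jz-Jz'\|^2\le\langle Jz-Jz',z-z'\rangle.\tag{2.1}$$
Define
$$H_\varepsilon(z):=z+f(Jz)+(\varepsilon-1)Jz.\tag{2.2}$$
Then $H_\varepsilon$ is continuous and $H_\varepsilon-I$ is bounded, so $H_\varepsilon$ is proper and surjective. For $\varepsilon>0$, let $U_\varepsilon$ be the set of $u$ such that $H_\varepsilon(z)=\varepsilon u$ implies $\|Jz\|<r+1$.

**Lemma 2.2.** *The set $U_\varepsilon$ is open, contains $0$, and equals $\mathbb R^n$ if $K$ is bounded. If $u\in U_\varepsilon$ and $z$ is a stable zero of $H_\varepsilon-\varepsilon u$, then $Jz$ is a stable solution of (1.2).*

*Proof.* Suppose $H_\varepsilon(z)+g(Jz)=\varepsilon u$, and put $x=Jz$. Then
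$$x-z=f(x)+g(x)+\varepsilon(x-u),$$
so $x$ solves $\mathrm{GVIP}(F+g+\varepsilon(I-u),D)$. If $\|x\|<r+2$, convexity allows us to replace $D$ by $K$. Together with the continuity of $J$, this proves the last assertion.

Openness follows from properness, and the claim for bounded $K$ is clear. Finally, let $g=0$ and $u=0$. If $\|x\|>r$, the point $y$ in (A) belongs to $D$ and satisfies $\langle x^*+\varepsilon x,x-y\rangle>0$ for all $x^*\in F(x)$. This is impossible, so $0\in U_\varepsilon$. ∎

## 3. Existence of Stable Solutions

*Proof of Theorem 1.3(i).* The modulus of continuity of $H_\varepsilon$ is $o(s^{1-1/n})$ as $s\to0$. A bounded part of a hyperplane is covered by $O(s^{1-n})$ cubes of side $s$, and the image of each has measure $o(s^{n-1})$, uniformly. Hence $H_\varepsilon$ maps hyperplanes to null sets. The union $E$ of the images of the hyperplanes $\{z_i=c\}$, $c\in\mathbb Q$, is therefore null and $\sigma$-compact, and so also meager.

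Let $w\notin E$. The degree of $H_\varepsilon$ at $w$ is $1$ on a large cube with integer vertices. Repeated bisection gives nested cubes with nonzero degree, which shrink to a stable zero of $H_\varepsilon-w$. Lemma 2.2 finishes the proof. ∎

For $n=1$ this argument uses only continuity, so it also proves (ii) in that case. We now take $n=2$.

Call $\varepsilon$ *degenerate* on an open disc $U$ if $\deg(H_\varepsilon,O,w)=0$ for every open $O$ with $\overline O\subset U$ and every $w\notin H_\varepsilon(\partial O)$. We shall show that at most three parameters are degenerate on a given disc. For distinct parameters $\varepsilon_i$, write $H_i:=H_{\varepsilon_i}$. By (2.2),
$$H_i-H_l=(\varepsilon_i-\varepsilon_l)J,\qquad Jz=Jz'\ \Longrightarrow\ H_i(z)-H_i(z')=z-z'.\tag{3.1}$$
In particular, $(H_i,J)$ is injective, and so is $(H_i,H_l)$ for $i\ne l$.

**Lemma 3.1.** *Let two distinct parameters $\varepsilon_1,\varepsilon_2$ be degenerate on $U$, and let $B\subset U$ be a closed disc. Then every component of a level set of $H_1|_B$ is nowhere dense and meets $\partial B$.*

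*Proof.* We first claim that $H_1$ cannot be constant on the boundary of a nonempty open set $O$ with $\overline O\subset U$. Otherwise $J$ is injective on $\partial O$. Since $\overline O$ does not retract onto $\partial O$, there is $z_1\in O$ with $Jz_1\notin J(\partial O)$. By (2.1), the linear homotopy from $J-Jz_1$ to $I-z_1$ has no zero on $\partial O$, so $\deg(J,O,Jz_1)=1$. On $\partial O$, the mapping $H_2$ is a constant plus a nonzero multiple of $J$. This contradicts the degeneracy of $\varepsilon_2$. The claim follows, and with it nowhere density.

Suppose that a component of $B\cap H_1^{-1}(w)$ misses $\partial B$, and let $z_0$ belong to it. Components and quasicomponents of a compact set coincide, so there is an open $O\ni z_0$ with $\overline O\subset B$ and
$$2\rho:=\operatorname{dist}(w,H_1(\partial O))>0.$$
Let $S$ be the circle of radius $\rho$ about $w$. For $0<\eta<\rho$, divide $S$ by points $y_1,\dots,y_k$ into arcs of diameter less than $\eta$. Choose open discs $V_i$ centered at $y_i$, with disjoint closures and radii less than $\eta$.

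Only finitely many components of $O\cap H_1^{-1}(V_i)$ contain preimages of $y_i$, and each has degree zero at $y_i$. Lemma 2.1 gives a mapping $H'$ on $\overline O$ that is within $2\eta$ of $H_1$, omits every $y_i$, and agrees with $H_1$ on $\partial O\cup\{z_0\}$.

The set $H'^{-1}(S)$ separates $z_0$ from infinity. It is the disjoint union of the compact preimages of the closed arcs. By (P3), one of these separates $z_0$ from infinity, and on it $H_1$ is within $3\eta$ of some point $y_\eta\in S$.

Let $y$ be a cluster point of $y_\eta$ as $\eta\to0$. Then $\overline O\cap H_1^{-1}(y)$ separates $z_0$ from infinity, since a path avoiding it would also avoid one of the separating sets just found. The component of its complement containing $z_0$ has closure in $B$, and $H_1$ is constant on its boundary. This contradicts the claim. ∎

**Lemma 3.2.** *If three distinct parameters $\varepsilon_1,\varepsilon_2,\varepsilon_3$ are degenerate on $U$, then one of $H_1,H_2,H_3$ maps some disc in $U$ into an arc.*

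*Proof.* Fix a closed disc $B\subset U$. For $z\in\operatorname{int}B$, let $C_i(z)$ be the component through $z$ of the level set of $H_i|_B$. These three continua reach $\partial B$, and by (3.1) any two of them meet only at $z$. Hence there are disjoint closed arcs $I_1,I_2,I_3\subset\partial B$, taken from a fixed countable family, such that
$$C_i(z)\cap I_l\neq\emptyset\iff i=l.\tag{3.2}$$

By (P1) and Lemma 3.1, the points $z$ for which some $C_i(z)$ contains a triod form a meager set. By Baire's theorem, there is a set $E$, dense in some disc $B'\subset B$, whose points avoid this meager set and satisfy (3.2) with the same three arcs. Fix $z\in E$.

We claim that for each $z'\in E\setminus\{z\}$ there are $i\neq l$ with $C_i(z')\cap C_l(z)\ne\emptyset$. Suppose not. Then no $C_i(z)$ contains $z'$, and no $C_i(z')$ contains $z$. Remove small open discs about $z$ and $z'$ from a closed disc concentric with and larger than $B$. In the resulting region, take what remains of $C_i(z)\cup C_i(z')$, together with $I_i$ and a radial segment from $I_i$ to the outer circle.

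These three compact sets are disjoint. In each, the component containing $I_i$ meets all three boundary circles. Thickening these components and joining the circles by polygonal trees inside them gives a plane graph with a $K_{3,3}$ minor. This is impossible, and the claim follows.

Thus the six closed sets $H_i^{-1}\big(H_i(C_l(z))\big)$, $i\ne l$, cover $B'$, and one of them contains a closed disc $B''$. Since $H_i$ is injective on $C_l(z)$, the locally connected continuum $H_i(B'')$ contains no triod. Apply (P2), shrinking $B''$ if necessary. ∎

**Proposition 3.3.** *At most three parameters are degenerate on any open disc.*

*Proof.* Suppose there are four. Apply Lemma 3.2, and then apply it on the resulting disc to the three parameters that were not selected. After renumbering, $H_1$ and $H_2$ map one open disc into arcs with injective parametrizations $\gamma_1$ and $\gamma_2$. The mapping
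$$\chi:=(\gamma_1^{-1}\circ H_1,\ \gamma_2^{-1}\circ H_2)$$
is continuous and injective there. By invariance of domain, its image contains a rectangle $Q=[s_0,s_1]\times[t_0,t_1]$.

The arcs $\gamma_1([s_0,s_1])$ and $\gamma_2([t_0,t_1])$ cannot lie in lines with a common direction $e$. If they did, $J$ would map $\chi^{-1}(Q)$ into a line with direction $e$. Take distinct $z,z'$ in this set with $z-z'\perp e$. Then (2.1) gives $Jz=Jz'$, so $H_1(z)-H_1(z')=z-z'$ is not parallel to $e$, a contradiction. We may therefore shrink $Q$ so that
$$v_1:=\gamma_1(s_1)-\gamma_1(s_0),\qquad v_2:=\gamma_2(t_1)-\gamma_2(t_0)$$
are linearly independent.

By (3.1), $H_3=aH_1+bH_2$ with $ab\ne0$. Thus
$$\Psi(s,t):=H_3(\chi^{-1}(s,t))=a\gamma_1(s)+b\gamma_2(t).$$
Let $L=\mathbb Zav_1+\mathbb Zbv_2$. When opposite sides of $Q$ are identified, $\Psi$ induces a mapping from a torus to $\mathbb R^2/L$. It is homotopic to an affine homeomorphism and has degree $\pm1$.

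The set $\Psi(\partial Q)$ consists of four arcs and is nowhere dense, so it misses some coset $w+L$. Then
$$\sum_{v\in L}\deg(\Psi,\operatorname{int}Q,w+v)=\pm1,$$
which contradicts the degeneracy of $\varepsilon_3$. ∎

*Proof of Theorem 1.3(ii).* Apply Proposition 3.3 to discs with rational centers and radii. All but countably many $\varepsilon$ are then degenerate on no disc. Fix such an $\varepsilon$ and write $H=H_\varepsilon$.

Suppose that $O,V$ are open and $V\subset H(O)$. For any nonempty open $V'\subset V$, the set $O\cap H^{-1}(V')$ contains arbitrarily small discs. Nondegeneracy gives an open $O'$ of arbitrarily small diameter, with $\overline{O'}\subset O$, and a nonempty open $V''\subset V'$ on which $\deg(H,O',\cdot)\ne0$. In particular $V''\subset H(O')$. For any prescribed bound on the diameters, a maximal disjoint family of such sets $V''$ has dense union in $V$.

Start with $O=V=\mathbb R^2$ and repeat this construction in each pair obtained, using diameters less than $1/k$ at step $k$. The union of the value sets at each step is open and dense. A point $w$ in all these unions determines nested sets $O_k$ that shrink to a point and satisfy $\deg(H,O_k,w)\ne0$. That point is a stable zero of $H-w$, and Lemma 2.2 applies. ∎

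**Remark 3.4.** The anchor cannot be fixed in advance. Let $F=-I$ on $K=\{x\in\mathbb R^2:\|x\|\le1,\ x_1-\frac12\ge|x_2|\}$. For $u=0$ and $0<\varepsilon<1$, the solutions of (1.2) form the circular side of $K$. Adding a small constant $(0,\pm\delta)$ leaves only one or the other endpoint. Hence no solution is stable.

**Remark 3.5.** The stable solutions obtained above have the limit property of Theorem 1.1. Suppose $H_{\varepsilon_k}(z_k)=\varepsilon_ku_k$, where $\varepsilon_k\to0$ and the anchors $u_k\in U_{\varepsilon_k}$ are bounded. Then $(z_k)$ is bounded, and each cluster point $z$ satisfies $H_0(z)=0$ and $\|Jz\|\le r+1$. As in Lemma 2.2, $Jz$ solves (1.1).

## 4. Failure of the Tikhonov Regularization

In this section distances and diameters refer to the maximum norm. For $a\in(0,\infty)^n$, put $V(a):=\prod_i(-a_i,a_i)$.

**Definition 4.1.** Let $H:\mathbb R^n\to\mathbb R^n$ be continuous with $H-I$ bounded. We call $H$ *$(a,d)$-spread* if every component $W$ of $H^{-1}(V(a))$ with $\deg(H,W,0)\ne0$ has diameter at least $d$.

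**Lemma 4.2.** *Let $n\ge2$ and $d>0$. If $H^k\to H$ uniformly, $H^k$ is $(a^k,d)$-spread and $a^k\to0$, then $H$ has no stable zero.*

*Proof.* Let $U$ be a ball of diameter less than $d$. The zeros of $H^k$ lie in finitely many components $W$ of $(H^k)^{-1}(V(a^k))$. By Lemma 2.1, remove them where the degree is zero, and move them into the nonempty set $W\setminus\overline U$ otherwise. The resulting mappings have no zero in $U$ and converge uniformly to $H$. ∎

We shall construct such a sequence by modifying $n-1$ components at a time. The basic tool joins all boundary points of a cube at which these components agree, with an arbitrarily small loss in the Hölder exponent. Through Lemma 4.5, fix $n\ge3$, $m:=n-1$ and $0<\beta<1$.

**Lemma 4.3.** *Let $q=[-1,1]^n$, and let $\varphi:\partial q\to\mathbb R^m$ be continuous and piecewise affine. Then $\varphi$ has a $\beta$-Hölder extension to $q$ such that any $x,x'\in\partial q$ are joined by a path in $q$ along which $\varphi$ stays in the segment $[\varphi(x),\varphi(x')]$.*

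*Proof.* We may assume $\varphi(\partial q)\subset S_0:=[0,1]^m$.

*Step 1: Cantor sets that can be merged.* Choose an integer $N$ with $\log N/\log(4N)\ge\beta$, and put $b=4N$. Define
$$C:=\Big\{\sum_{k\ge1}d_kb^{-k}:d_k\in\{0,\dots,N-1\}\Big\},\qquad v\Big(\sum d_kb^{-k}\Big):=\sum d_kN^{-k}.$$
Then $C\subset[0,\frac14]$, and $v:C\to[0,1]$ is nondecreasing and onto. Points first differing in digit $k$ are at least $\frac34b^{-k}$ apart, while their images are at most $N^{1-k}$ apart. So $v$ is $\beta$-Hölder. We apply $v$ coordinatewise on $C^m$.

For each $k\ge0$ we have $C-C\subset b^{-k}(\mathbb Z+[-\frac14,\frac14])$. Hence $h_k:=b^{-k}/2$ has distance at least $b^{-k}/4$ from $C-C$. Let $\Gamma\subset\mathbb R^2\times\{0\}\subset\mathbb R^m$ be the staircase through
$$(h_0,h_0),\ (h_0,h_1),\ (h_1,h_1),\ (h_1,h_2),\ \dots$$
together with its limit $0$. It has finite length. Each nonzero $\gamma\in\Gamma$ satisfies $|\gamma|\le h_k$ and has a coordinate equal to $h_k$ or $h_{k+1}$, for some $k$. Therefore $|\gamma|\le2b\,|c-c'-\gamma|$, and so
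$$|c-c'|\le(1+2b)\,|c-(c'+\gamma)|\qquad(c,c'\in C^m,\ \gamma\in\Gamma).\tag{4.1}$$

*Step 2: Transport to an inner cube.* Triangulate $\partial q$ so that $\varphi$ is affine on each simplex. Let $\Delta_1,\dots,\Delta_\nu$ be all the simplices, of any dimension, on which $\varphi$ is injective, and put $S_l=\varphi(\Delta_l)$. Every point of $\partial q$ is joined within its level set to some $\Delta_l$: move to an extreme point of the intersection of that level set with a simplex containing the point.

Let $B=B_0\times[-\frac14,\frac14]$, where $B_0=[-\frac14,\frac14]^m$. We join each $\Delta_l$ to the top or bottom face of $B$ by a tube, as follows. Cone $\Delta_l$ toward the point $o_l$ halfway between its barycenter and the origin, and stop just before $o_l$. Apart from their bases, these truncated cones lie in the relative interiors of the distinct simplices $\operatorname{conv}(\{0\}\cup\Delta_l)$, and they lie outside $\frac12q$. Continue them by thin prisms along disjoint polygonal arcs that enter $\frac12q$ at the points $o_l$ and end vertically on $B$. At each bend, cut the prisms by the bisecting hyperplane.

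This gives piecewise affine embeddings of the sets $\Delta_l\times[0,1]$, disjoint except on $\partial q$. Extend $\varphi$ to be constant along the second factor. At the end of tube $l$, the value $y\in S_l$ is taken at a horizontal position $\psi_l(y)\in\operatorname{int}B_0$, where $\psi_l$ is affine and injective.

If $\dim\Delta_l=m$, arrival at the top and arrival at the bottom give opposite orientations for $\psi_l$. Choose the face that gives the positive one. Then every $\psi_l$, whatever the dimension of $\Delta_l$, extends to an orientation-preserving affine automorphism of $\mathbb R^m$.

Place one more small positively oriented affine copy $\psi_0(S_0)$ inside the top face, away from the others, and assign the value $y$ to $\psi_0(y)$. Now $\varphi$ is continuous and piecewise affine on a compact polyhedron, hence Lipschitz. Extend it to a Lipschitz mapping on $q\setminus\operatorname{int}B$.

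*Step 3: Merging inside $B$.* For each $l\ge0$ and $c\in C^m$ with $v(c)\in S_l$, we construct a curve with *label* $v(c)$. It starts at $\psi_l(v(c))$ on its face and runs to height $0$, with height as the parameter. The two halves of $B$ are treated alike, so we describe the horizontal motion in one half.

Choose $p_l\in\psi_l(S_l)$. Choose a point $p\in\operatorname{int}B_0$ different from all the $p_l$, and a sufficiently small $\theta>0$. The same $p$ and $\theta$ are used in both halves. Perform four moves in turn.

1. Contract $\psi_l(S_l)$ toward $p_l$ by the factor $\theta$.
2. Join $\psi_l-p_l$ to the identity by a smooth path of affine automorphisms $E_s$, and use the positions $p_l+\theta E_s(v(c))$.
3. Use the positions $p_l+\theta\big((1-s)v(c)+sc\big)$, $0\le s\le1$.
4. One at a time, translate the copies $p_l+\theta C^m$ to $p+\theta\big((h_0,h_0,0,\dots,0)+C^m\big)$, staying away from the other copies and from $p+\theta C^m$. This is possible because $m\ge2$. Continue the translation of each copy along $\theta\Gamma$ until it reaches $p+\theta C^m$.

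The curves are uniformly Lipschitz in the height and stay a positive distance from the lateral boundary of $B$.

At equal heights, the label is a $\beta$-Hölder function of position, with a uniform constant. Within one copy this is clear in moves 1, 2 and 4. In move 3, monotonicity of $v$ shows that the $i$th coordinates of two positions differ by at least
$$\theta\min\{|c_i-c_i'|,\ |v(c_i)-v(c_i')|\},$$
which gives the estimate. Different copies remain a positive distance apart until they merge along $\Gamma$, where (4.1) applies.

Two points on the curves can be slid to a common height, moving each by at most a constant times their distance. If they lie in different halves, use height $0$. Thus the label is $\beta$-Hölder on the union of the curves. Sliding back to the starting face shows that it remains $\beta$-Hölder when combined with $\varphi|_{\partial B}$. Extend it to $B$ by applying McShane's extension theorem to each component. This defines a $\beta$-Hölder mapping $\varphi$ on $q$.

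Given $y\in S_l$, choose $c$ with $v(c)=y$. The curves indexed by $(l,c)$ and $(0,c)$ both end at $(p+\theta c,0)$. So every $x\in\partial q$ is joined within its level set to $\psi_0(\varphi(x))$. Moving along $\psi_0([\varphi(x),\varphi(x')])$ completes the required path. ∎

We call the closed cubes of a cubical grid *cells*, and their $(n-1)$-dimensional faces *facets*.

**Lemma 4.4.** *There is $A=A(n,\beta)\ge1$ with the following property. If $\varphi_0:\mathbb R^n\to\mathbb R^m$ satisfies $|\varphi_0(x)-\varphi_0(x')|\le1$ whenever $|x-x'|\le1$, then there is $\varphi:\mathbb R^n\to\mathbb R^m$ such that, for the unit grid:*

(a) *$|\varphi-\varphi_0|\le A$, and $|\varphi(x)-\varphi(x')|\le A|x-x'|^\beta$ whenever $|x-x'|\le1$;*

(b) *for each facet $\sigma$, the set $\varphi(\sigma)$ is convex and contains $\varphi_0(\sigma)+[-1,1]^m$;*

(c) *any two boundary points $x,x'$ of a cell are joined in that cell by a path along which $\varphi$ stays in $[\varphi(x),\varphi(x')]$.*

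*Proof.* Triangulate the union of the facets by the second barycentric subdivision. In the relative interior of each facet $\sigma$, select one $m$-simplex. Fix a simplex $S\supset[-3,3]^m$ with integer vertices, and choose $z_\sigma\in\mathbb Z^m$ within distance $1$ of the value of $\varphi_0$ at the center of $\sigma$.

Map the vertices of the selected simplex bijectively to those of $z_\sigma+S$. Map each remaining vertex $x$ to an integer point within distance $1$ of $\varphi_0(x)$, and extend affinely. Then $\varphi(\sigma)=z_\sigma+S$, and (b) holds.

On the boundary of one cell, the vertex values are integer vectors with uniformly bounded differences. Up to translations of the domain and range, only finitely many boundary mappings occur. Fix an extension from Lemma 4.3 for each of them. This gives (c), and finiteness gives a uniform constant in (a). ∎

The next lemma sharpens the accuracy in $n-1$ coordinates. The modification is independent of the regularizer $G$.

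**Lemma 4.5.** *Let $\eta>0$, $a\in(0,\infty)^n$ and $j\in\{1,\dots,n\}$. Let $f:\mathbb R^n\to\mathbb R^n$ be bounded and continuous, with $|f_i(x)-f_i(x')|\le a_i$ for all $i$ whenever $|x-x'|\le\eta$. There is a bounded continuous $g$ with $g_j=f_j$ and, for $i\ne j$,*
$$|g_i-f_i|\le Aa_i,\qquad |g_i(x)-g_i(x')|\le Aa_i\Big(\frac{|x-x'|}{\eta}\Big)^\beta\quad(|x-x'|\le\eta),\tag{4.2}$$
*which has the following property. Let $G$ be continuous with $G-I$ bounded, and let $|G(x)-G(x')|\le\kappa$ whenever $|x-x'|\le\eta$. Suppose*
$$a_i'>2\kappa\quad(i\ne j),\qquad a_j'>2a_j+\kappa.\tag{4.3}$$
*If $f+G$ is $(a,d)$-spread, then $g+G$ is $(a',d-2\eta)$-spread.*

*Proof.* Apply Lemma 4.4 to $\varphi_0(x)=(f_i(\eta x)/a_i)_{i\ne j}$, and put $g_i(x)=a_i\varphi_i(x/\eta)$ for $i\ne j$. This gives (4.2). We use the grid of mesh $\eta$, and a hat denotes deletion of the $j$th coordinate. Put $H=f+G$ and $H'=g+G$, and let $h$ be their common $j$th component.

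Call a facet $\sigma$ a *gate* if
$$\min_\sigma|h|\le a_j\qquad\text{and}\qquad \hat g(\sigma)\cap\big(-\hat G(\sigma)\big)\ne\emptyset.$$
Call it a *wall* otherwise. There are finitely many gates, because $g$ and $G-I$ are bounded. By (b), a wall misses $H^{-1}(V(a))$. The convexity in (b) also shows that a wall contains no zero of $(1-s)H+sH'$ for $0\le s\le1$.

Group the cells into classes connected through gates. A *room* is the interior of the union of one class. Rooms are bounded and disjoint, their boundaries lie in walls, and they contain all zeros of $H'$. For each room $\Omega$,
$$\deg(H',\Omega,0)=\deg(H,\Omega,0).\tag{4.4}$$
If this number is nonzero, then $\Omega$ contains a component of $H^{-1}(V(a))$ with nonzero degree, so $\operatorname{diam}\Omega\ge d$.

Fix a room $\Omega$ containing a zero of $H'$. Each of its cells has a gate or contains that zero. Hence
$$|h|\le2a_j+\kappa<a_j'\quad\text{on }\overline\Omega.\tag{4.5}$$
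Let $Y$ be the set of points on the boundaries of its cells where $|\hat H'|\le\kappa$. Every gate of these cells meets $Y$. By (c), two points of $Y$ in one cell are joined in that cell by a path on which $|\hat H'|\le2\kappa$. Consequently, if $Y\ne\emptyset$, it lies in a single component of $H'^{-1}(V(a'))$, and this component meets every cell of $\Omega$.

We claim that any component $W$ of $H'^{-1}(V(a'))$ that misses $Y$ satisfies
$$\deg(H',W\cap\Omega,0)=0.\tag{4.6}$$
The zeros in $W\cap\Omega$ lie in interiors of cells, so it suffices to consider $O=W\cap\operatorname{int}q$ for a cell $q$ of $\Omega$. Suppose $\hat H'(x)=0$ at some $x\in\partial O$. By (4.5), $H'(x)\in V(a')$, and since $x\in\overline W$ we get $x\in W$. Then $x\in\partial q$, so $x\in Y$, a contradiction. Thus $\hat H'\ne0$ on $\partial O$. Deforming $h$ to the constant $1$ proves (4.6).

Finally, let $W$ be a component of $H'^{-1}(V(a'))$ with nonzero degree. There is a room $\Omega$ with $\deg(H',W\cap\Omega,0)\ne0$. By (4.6), $W$ meets the corresponding set $Y$, and all other components contribute zero in $\Omega$. Hence (4.4) is nonzero. Since $W$ meets every cell of $\Omega$,
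$$\operatorname{diam}W\ge\operatorname{diam}\Omega-2\eta\ge d-2\eta.\qquad∎$$

We now let the omitted coordinate cycle. Each coordinate gains accuracy in $n-1$ out of every $n$ steps, which accounts for the exponent $1-1/n$.

**Theorem 4.6.** *Let $n\ge3$ and $0<\alpha<1-1/n$. There is a bounded $\alpha$-Hölder $f:\mathbb R^n\to\mathbb R^n$ such that $f+G$ has no stable zero for any $G:\mathbb R^n\to\mathbb R^n$ whose modulus of continuity on each bounded set is $o(s^\alpha)$.*

*Proof.* Choose $\beta<1$ with $\beta(1-1/n)>\alpha$, and put $\Lambda=20A$. Define $t\in(0,\frac12)$ by
$$\Lambda t^{\beta(1-1/n)}=t^\alpha.$$
Let $\eta_k=t^k$, and let $j(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$. Put $a^0=(1,\dots,1)$ and
$$a_i^{k+1}=\begin{cases}\Lambda a_i^k,&i=j(k),\\ \Lambda t^\beta a_i^k,&i\ne j(k).\end{cases}$$
Then $a_i^{k+n}=t^{n\alpha}a_i^k$. So there are constants $c_1,c_2>0$ with
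$$c_1\eta_k^\alpha\le a_i^k\le c_2\eta_k^\alpha.\tag{4.7}$$

Starting from $f^0=0$, we construct bounded mappings $f^k$ satisfying
$$|f_i^k(x)-f_i^k(x')|\le\frac{a_i^k}{20}\Big(\frac{|x-x'|}{\eta_k}\Big)^\beta\qquad(|x-x'|\le\eta_k).\tag{4.8}$$
Given $f^k$, let $f^{k+1}$ be the mapping supplied by Lemma 4.5 for $\eta_k$, $a^k$ and $j(k)$. For $i\ne j(k)$, estimate (4.8) at step $k+1$ follows from (4.2) and $\Lambda=20A$. For $i=j(k)$, it follows from (4.8) at step $k$.

By (4.2) and (4.7), $f^k$ converges uniformly to a bounded mapping $f$, with $\sup|f-f^k|=O(\eta_k^\alpha)$. Using (4.8) when $\eta_{k+1}<|x-x'|\le\eta_k$, we see that $f$ is $\alpha$-Hölder.

Now fix $G$ and a point $z$. Stability is local, so we may replace $G$ by $\zeta G+(1-\zeta)I$, where $\zeta$ is a compactly supported Lipschitz function equal to $1$ near $z$. Then $G-I$ is bounded, and
$$\kappa_k:=\sup_{|x-x'|\le\eta_k}|G(x)-G(x')|=o(\eta_k^\alpha).$$
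By (4.7), there is $k_0$ such that $20\kappa_k\le\min\{a_i^k,a_i^{k+1}\}$ for all $i$ and all $k\ge k_0$.

The $i$th component of $f^{k_0}+G$ varies by at most $a_i^{k_0}/10$ over a distance $\eta_{k_0}$. So the ball of radius $5\eta_{k_0}$ about any zero is mapped into $V(a^{k_0})$. Thus $f^{k_0}+G$ is $(a^{k_0},10\eta_{k_0})$-spread.

Condition (4.3) holds at every step $k\ge k_0$,  and $\sum_{k\ge k_0}2\eta_k\le4\eta_{k_0}$. By Lemma 4.5, $f^k+G$ is $(a^k,6\eta_{k_0})$-spread for all $k\ge k_0$. Lemma 4.2 shows that $z$ is not a stable zero of $f+G$. ∎

*Proof of Theorem 1.4.* Take $f$ from Theorem 4.6. Choose $\theta>0$ so small that $-\theta f(\mathbb R^n)\subset\operatorname{int}K$, and put $F=I+\theta f$. Condition (A) holds with $y=0$.

A point $x$ solves (1.2) exactly when it is the Euclidean projection onto $K$ of
$$P(x):=\frac{\varepsilon u-\theta f(x)}{1+\varepsilon}.$$
For $u\in K$, the bounded continuous mapping $P$ takes its values in $\operatorname{int}K$. The solutions are therefore its fixed points, which exist by Brouwer's theorem and are interior to $K$. A stable solution would be a stable zero of $f+\theta^{-1}\big((1+\varepsilon)I-\varepsilon u\big)$, contrary to Theorem 4.6.

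For the last assertion, apply Theorem 4.6 with $G=(I+R)/\theta$. ∎

**Remark 4.7.** A compact totally disconnected zero set of total degree one contains a stable zero, by repeated subdivision as in Section 3. Hence each solution set of (1.2) in Theorem 1.4 contains a nondegenerate continuum. Also, for any locally Lipschitz $F_0$ on $\mathbb R^n$ and any $\theta>0$, no locally Lipschitz regularizer gives $F_0+\theta f$ a stable zero. The failure thus occurs arbitrarily close to $F_0$ in the $\alpha$-Hölder norm.

We finish with the exceptional parameters in the plane.

**Proposition 4.8.** *For $0<\alpha<1/2$ there is $F:\mathbb R^2\to\mathbb R^2$, which is $\alpha$-Hölder on bounded sets and satisfies (A), such that (1.2) with $K=\mathbb R^2$ and $\varepsilon=1$ has no stable solution for any anchor.*

*Proof.* Choose an integer $M\ge2$ with $\alpha<\log M/\log(2M^2+1)$, and put $\rho=1/(2M^2+1)$. Divide $[0,1]^2$ into $M^2$ equal squares $S_i$. For $0<h\le\frac14$, let
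$$R_i^h=[(2i-1)\rho,2i\rho]\times[h,1-h],\qquad 1\le i\le M^2.$$

There is a self-mapping $g_h$ of $[0,1]^2$, with Lipschitz constant $O(1/h)$, that fixes the boundary, maps $R_i^h$ onto $S_i$ by the coordinatewise increasing affine mapping, and sends the rest into $\bigcup_i\partial S_i$. For $h=\frac14$, the disc theorem [23] gives a diffeomorphism, fixed near the boundary, that maps each rectangle in this way onto a smaller square concentric with $S_i$. Follow it by the radial expansion of that square onto $S_i$, collapsing the surrounding collar to $\partial S_i$. For smaller $h$, first compress the vertical coordinate piecewise affinely so that $[h,1-h]$ goes to $[\frac14,\frac34]$. Interpolate this compression with the identity in the two side strips of width $\rho$.

Start with $H^0=I$, and take the unit grid squares as the rectangles of level $0$. Each rectangle of level $k$ is mapped affinely by $H^k$ onto a square of side $M^{-k}$. Obtain $H^{k+1}$ by inserting there a rescaled copy of $g_{h_k}$, where $h_k=(k+2)^{-2}$.

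The rectangles of level $k$ have width $\rho^k$ and height at least $d:=\prod_l(1-2h_l)>0$. Therefore
$$\sup|H^{k+1}-H^k|\le M^{-k},\qquad \operatorname{Lip}(H^k)=O\big((k+2)^2(M\rho)^{-k}\big).$$
The limit $H$ has oscillation $O((k+2)^2M^{-k})$ at scale $\rho^k$. So it is $\alpha$-Hölder on bounded sets, and $H-I$ is bounded.

Given $w$, let $w_k$ be the center of a square of the $M^{-k}$-grid containing $w$. The preimage under $H^k$ of the interior of this square is the interior of one rectangle of level $k$. Thus $H^k-w_k$ is $(a^k,d)$-spread with $a^k_i=M^{-k}/2$. By Lemma 4.2, $H-w$ has no stable zero.

Take $F=2H-I$. Since $F-I$ is bounded, (A) holds, and $F+I-u=2(H-u/2)$. ∎

**Remark 4.9.** The proof of Theorem 1.3(i) covers every modulus of continuity that is $o(s^{1-1/n})$. We do not know whether $O(s^{1-1/n})$ suffices for $n\ge2$, or whether the exceptional anchors in Theorem 1.3(ii) can also be taken to have measure zero.

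## References

[1] Y. He, "The Tikhonov regularization method for set-valued variational inequalities," *Abstract and Applied Analysis*, vol. 2012, Article ID 172061, 2012.

[2] F. E. Browder, "Existence and approximation of solutions of nonlinear variational inequalities," *Proceedings of the National Academy of Sciences USA*, vol. 56, pp. 1080–1086, 1966.

[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[4] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems," *SIAM Journal on Control and Optimization*, vol. 37, pp. 1150–1161, 1999.

[5] G. Ravindran and M. S. Gowda, "Regularization of $P_0$-functions in box variational inequality problems," *SIAM Journal on Optimization*, vol. 11, pp. 748–760, 2000–2001.

[6] H. D. Qi, "Tikhonov regularization methods for variational inequality problems," *Journal of Optimization Theory and Applications*, vol. 102, pp. 193–201, 1999.

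[7] I. V. Konnov, "On the convergence of a regularization method for variational inequalities," *Computational Mathematics and Mathematical Physics*, vol. 46, pp. 541–547, 2006.

[8] N. N. Tam, J.-C. Yao, and N. D. Yen, "Solution methods for pseudomonotone variational inequalities," *Journal of Optimization Theory and Applications*, vol. 138, pp. 253–273, 2008.

[9] M. Bianchi, G. Kassay, and R. Pini, "Regularization of Brézis pseudomonotone variational inequalities," *Set-Valued and Variational Analysis*, vol. 29, pp. 175–190, 2021.

[10] M. K. Fort, Jr., "Essential and non essential fixed points," *American Journal of Mathematics*, vol. 72, pp. 315–322, 1950.

[11] S. Kinoshita, "On essential components of the set of fixed points," *Osaka Mathematical Journal*, vol. 4, pp. 19–22, 1952.

[12] B. O'Neill, "Essential sets and fixed points," *American Journal of Mathematics*, vol. 75, pp. 497–509, 1953.

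[13] S.-N. Chow, J. Mallet-Paret, and J. A. Yorke, "Finding zeroes of maps: homotopy methods that are constructive with probability one," *Mathematics of Computation*, vol. 32, pp. 887–899, 1978.

[14] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization*, vol. 26, pp. 513–534, 2016.

[15] H. Olbermann, "Integrability of the Brouwer degree for irregular arguments," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, vol. 34, pp. 933–959, 2017.

[16] J. J. Walsh, "Monotone and open mappings on manifolds. I," *Transactions of the American Mathematical Society*, vol. 209, pp. 419–432, 1975.

[17] W. Lewis and J. J. Walsh, "A continuous decomposition of the plane into pseudo-arcs," *Houston Journal of Mathematics*, vol. 4, pp. 209–222, 1978.

[18] R. Kaufman, "A singular map of a cube onto a square," *Journal of Differential Geometry*, vol. 14, pp. 593–594, 1979.

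[19] G. Alberti, S. Bianchini, and G. Crippa, "Structure of level sets and Sard-type properties of Lipschitz maps," *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze*, vol. 12, pp. 863–902, 2013.

[20] R. L. Moore, "Concerning triods in the plane and the junction points of plane continua," *Proceedings of the National Academy of Sciences USA*, vol. 14, pp. 85–88, 1928.

[21] S. B. Nadler, Jr., *Continuum Theory: An Introduction*, Marcel Dekker, 1992.

[22] K. Kuratowski, *Topology*, vol. II, Academic Press, 1968.

[23] M. W. Hirsch, *Differential Topology*, Springer, 1976.

[24] S. M. Robinson, "Normal maps induced by linear transformations," *Mathematics of Operations Research*, vol. 17, pp. 691–714, 1992.
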